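# Low-Rank Bipartite Correlation Clustering – Hardness Begins at Rank Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bipartite Correlation Clustering with at most $k$ clusters ($k$-BCC), we partition the rows and columns of a matrix so as to maximize the total weight inside clusters. The approximation scheme of Asteris, Kyrillidis, Papailiopoulos and Dimakis replaces a $\pm1$ input by a rank-$r$ surrogate and searches a net in dimension $rk$. We determine when this exponent can be avoided.

For matrices of rank at most two, we compute an optimal clustering in polynomial time, with $k$ part of the input. At rank three the problem is strongly NP-hard, with or without a bound on the number of clusters.

Further, assume the Satisfiability Hypothesis, that 3SAT on formulas of size $N$ requires time $2^{N^{1-o(1)}}$. Then exact $k$-BCC on $n\times n$ integer matrices of rank three, with $k$ part of the input, requires time $2^{n^{1-o(1)}}$. Under the same hypothesis, from rank three onward, the exponent $rk$ cannot be reduced to $(rk)^{1-\gamma}$ for any $\gamma>0$. The last bound holds for $(1-\delta)$-approximating the agreements of an unweighted complete bipartite graph whose singular values beyond the $r$th are negligible at accuracy $\delta$, where $\delta$ is part of the input.

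## 1 Introduction

Correlation Clustering [3] asks for the partition of a signed graph that best matches its edge labels. In the bipartite version (BCC) [1], the input is a matrix $\mathbf B\in\{\pm1\}^{m\times n}$ whose rows $U$ and columns $V$ are the vertices. An edge is an *agreement* if it is positive and lies inside a cluster, or negative and joins two clusters. In $k$-BCC, at most $k\ge2$ clusters are allowed.

Asteris, Kyrillidis, Papailiopoulos and Dimakis [2] maximize agreements in two steps. They truncate the SVD of $\mathbf B$ at rank $r$, and then solve a bilinear problem on the truncation by enumerating a net of $r\times k$ matrices. Their analysis gives a $(1-\delta)$-approximation in time

$$\bigl(16\sqrt{rk}/\delta\bigr)^{rk}\cdot \mathrm{poly}(m,n)\tag{1}$$

whenever

$$\sigma_{r+1}(\mathbf B)\le \tfrac{\delta}{8}\sqrt{mn}.\tag{2}$$

Every instance satisfies (2) with $r=O(\delta^{-2})$, but the method is most attractive when a small rank suffices. The experiments in [2] use $r=4$ or $5$, with up to $15$ clusters. Even for such ranks, the degree of (1) in $1/\delta$ grows with $k$, and for $\delta\le 1/(rk)$ the net has size $\delta^{-O(rk)}$. Does a fixed rank permit a fixed degree? Could $r+k$ replace $rk$?

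We write *$(r,k,\delta)$-BCC* for the task of finding a $(1-\delta)$-approximate $k$-clustering under the promise (2). The accuracy $\delta$ is part of the input, and $k=\infty$ denotes unconstrained BCC.

**Our contributions.** Our quantitative bounds assume the Satisfiability Hypothesis (SH) of Stearns and Hunt [18]. In the equivalent form of [16, Lemma 2.1], it says that for no $\gamma>0$ can 3SAT be decided in time $2^{O(N^{1-\gamma})}$, where $N$ counts variables plus clauses. SH is weaker than the Exponential Time Hypothesis and is unaffected by its recent refutation; see [16].

1. *$k$-BCC, rank at least three.* Under SH, $(r,k,\delta)$-BCC cannot be solved in time $2^{(rk)^{O(1)}}(mn/\delta)^{O((rk)^{1-\gamma})}$ for any $\gamma>0$. This holds with $r=3$ fixed, with $k=2$ fixed, and with both parameters growing (Theorem 2). Also under SH, the exact problem on $n\times n$ integer matrices of rank three has no $2^{O(n^{1-\gamma})}$-time algorithm when $k$ is part of the input. Dynamic programming over subsets takes time $2^{O(n)}$ at any rank.

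2. *BCC, rank three.* Without a bound on the number of clusters, the problem is strongly NP-hard on integer matrices of rank three. Unless P = NP, $(3,\infty,\delta)$-BCC cannot be solved in time polynomial in $mn/\delta$ (Theorem 3).

3. *Rank at most two.* For rational matrices of rank at most two, both problems can be solved exactly in polynomial time. Hence $(2,k,\delta)$-BCC takes time polynomial in $m$, $n$ and $\log(1/\delta)$, for every $k$ (Theorem 4).

The lower bounds concern small $\delta$. When $\delta$ is moderate, sampling schemes pay only $k^{O(1/\delta^2)}$, whatever the rank [15, 20]. We therefore do not claim that (1) is optimal at the worst-case setting $r=\Theta(\delta^{-2})$.

### 1.1 Related work

Once the columns are placed optimally, the objective is a convex function of the $k$ cluster sums of the row vectors. The vector partition algorithm of Onn and Schulman [17] therefore solves the rank-$r$ problem exactly in time $(mn)^{O(rk)}$. For non-bipartite correlation clustering, Veldt, Wirth and Gleich [19] showed that positive semidefinite matrices of fixed rank are tractable. They also obtained NP-hardness with one negative eigenvalue, by a reduction from Partition that needs large numbers. We know of no earlier hardness result for BCC at fixed rank.

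The closest lower bounds are geometric. Froese et al. [10] proved that zonotope non-containment is W[1]-hard in the dimension, which is akin to our case $k=2$. Cohen-Addad et al. [6] proved a conditional $n^{\Omega(k)}$ bound for $k$-median with given candidate centers in dimension four. The recent paper [21] gives a reduction with exponent proportional to $kd$ for Euclidean $k$-means in dimension $d\ge3$. As in [21], we pin clusters down with heavy points, and for $r\ge4$ we let a pair of clusters store several variables.

Rank three needs a different idea. The rows then choose their clusters according to a *planar* diagram, and for planar Voronoi problems separators often give exponent $O(\sqrt k)$ [14]. In BCC, however, the columns follow a second diagram, and we show that the two diagrams together can route an arbitrary constraint graph. The routing is in the spirit of three-page book embeddings with logarithmically many subdivisions [9]. Table 1 summarizes the results.

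| Ref. | Rank | Clusters | Result | Assumption |
|---|---|---|---|---|
| [2] | $r$ | $k$ | approximation with exponent $rk$ | none |
| [17] | $r$ | $k$ | exact, time $(mn)^{O(rk)}$ | none |
| Thm. 4 | $\le2$ | $k$ or $\infty$ | exact, polynomial time | none |
| Thm. 3 | $3$ | $\infty$ | strongly NP-hard | none |
| Thm. 2 | $3$ | $k$ | exact needs $2^{n^{1-o(1)}}$ | SH |
| Thm. 2 | $r\ge3$ | $k$ | approximation needs exponent $(rk)^{1-o(1)}$ | SH |

*Table 1. In exact results, rank is that of a weight matrix. In approximation results, it is the parameter in (2) for a $\pm1$ matrix.*

## 2 From Low-Rank Matrices to Signed Graphs

For a real $m\times n$ matrix $\mathbf A$ and a clustering $\mathcal C$ of $U\cup V$, let $\mathrm{val}_{\mathbf A}(\mathcal C)$ be the sum of $A_{uv}$ over pairs in a common cluster. Let $\mathrm{OPT}_k(\mathbf A)$ be its maximum over clusterings with at most $k$ clusters.

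We use three observations from [2]. First, the number of agreements is $\mathrm{val}_{\mathbf B}(\mathcal C)$ plus the number of negative edges. Second, the optimal number of agreements is at least $mn/2$. Third, $\mathrm{val}_{\mathbf A}(\mathcal C)=\mathrm{Tr}(\mathbf X^\top\mathbf A\mathbf Y)$ for the cluster assignment matrices $\mathbf X,\mathbf Y$, so

$$|\mathrm{val}_{\mathbf A}(\mathcal C)|\le\|\mathbf A\|_2\sqrt{mn}.\tag{3}$$

The following lemma lets us work with exact optimization on integer matrices.

**Lemma 1.** *Let $\mathbf A\in\mathbb Z^{m\times n}$ have rank at most $r$ and entries of absolute value at most $W$, a power of two. Let $\delta\le1/(4mnW)$. In time $\delta^{-O(1)}$ one can construct a $\pm1$ matrix $\mathbf B$ satisfying (2), for its own dimensions, such that for every $k\le\infty$ the number $\mathrm{OPT}_k(\mathbf A)$ can be read off from any $(1-\delta)$-approximate $k$-clustering of $\mathbf B$.*

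*Proof.* Let $q$ be the least power of two with $q\ge64/\delta^2$. Since $2W$ divides $q$, there is a function $f_{uv}:\mathbb F_q\to\{\pm1\}$ with mean $A_{uv}/W$. Replace the entry $A_{uv}$ by the $q^2\times q^2$ block whose entry in row $(a,b)$ and column $(c,d)$ is $f_{uv}(ac+b+d)$. This gives
$$\mathbf B=W^{-1}\mathbf A\otimes\mathbf J+\boldsymbol\Delta,$$
where $\mathbf J$ is the all-ones matrix.

Consider one block of $\boldsymbol\Delta$. If $a\ne a'$, the pair $(ac+b+d,\ a'c+b'+d)$ ranges over $\mathbb F_q^2$ as $(c,d)$ does, so rows $(a,b)$ and $(a',b')$ are orthogonal. The Gram matrix of the rows is thus block diagonal, with $q\times q$ blocks whose entries are at most $q^2$ in absolute value. Each block of $\boldsymbol\Delta$ therefore has norm at most $q^{3/2}$, and
$$\sigma_{r+1}(\mathbf B)\le\|\boldsymbol\Delta\|_2\le\sqrt{mn}\,q^{3/2}\le\tfrac\delta8\sqrt{mnq^4}.$$

We have $\mathrm{OPT}_k(\mathbf A\otimes\mathbf J)=q^4\,\mathrm{OPT}_k(\mathbf A)$. One inequality follows by keeping the copies of each vertex together, and the other by selecting a random copy of each vertex.

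A $(1-\delta)$-approximate clustering $\mathcal C$ has value within $\delta mnq^4$ of $\mathrm{OPT}_k(\mathbf B)$. Applying (3) to $\boldsymbol\Delta$ gives
$$\bigl|Wq^{-4}\,\mathrm{val}_{\mathbf B}(\mathcal C)-\mathrm{OPT}_k(\mathbf A)\bigr|\le\tfrac98\,\delta mnW<\tfrac12 .$$
Rounding recovers $\mathrm{OPT}_k(\mathbf A)$. ∎

## 3 Load Programs

All our reductions pass through one intermediate problem. Its variables move load between pairs of clusters, and its tests reward differences between loads.

Fix $k\ge2$ and $d\ge1$. A *link* is a triple $e=(i,j,\ell)$ with distinct *ends* $i,j\in[k]$ and $\ell\in\mathbb Z^d$. Let $\mathbf L_e$ be the $k\times d$ matrix with row $i$ equal to $\ell$, row $j$ equal to $-\ell$, and all other rows zero.

A map $s:[k]\to\mathbb Z^d$ *exposes* $e$ if there is an integer polynomial $\pi$ of degree at most two such that, for $t\in[k]$,

$$\langle\ell,s(t)\rangle+\pi(t)\ \begin{cases}=0,&t\in\{i,j\},\\ \le-1,&\text{otherwise.}\end{cases}\tag{4}$$

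A *load program* consists of the following data.

- A list $\mathcal E$ of links, called *variables*, all exposed by one map $s$. Each takes a value $x_e\in\{-R,\dots,R\}$ and has a concave integer-valued *potential* $\varphi_e$.
- A list $\mathcal F$ of links, called *tests*, all exposed by one map $s'$. Each has a convex integer-valued function $\psi_f$ on $\{-R',\dots,R'\}$.

The *load* is $\mathbf Z(x)=\sum_e x_e\mathbf L_e$. A test $f$ *reads* the number $\langle\mathbf L_f,\mathbf Z(x)\rangle$, and $R'\ge1$ must bound all readings in absolute value. The objective is

$$\Phi(x)=\sum_{e\in\mathcal E}\varphi_e(x_e)+\sum_{f\in\mathcal F}\psi_f\bigl(\langle\mathbf L_f,\mathbf Z(x)\rangle\bigr).$$

The exposing polynomials are part of the data. Let $S\ge2$ bound $k,d,R,R',|\mathcal E|,|\mathcal F|$ and the absolute values of all integers in the data. Let $T\le2S$ be a positive integer bounding the increments $|\psi_f(z+1)-\psi_f(z)|$.

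**Lemma 2.** *Given a load program, one can compute in time $S^{O(1)}$ an integer matrix $\mathbf A$ of rank at most $d+2$, and rationals $\theta$ and $\Lambda>0$, such that*
$$\bigl|\Lambda^{-1}\mathrm{OPT}_k(\mathbf A)-\theta-\max_x\Phi(x)\bigr|\le\tfrac14 .$$
*The matrix has $k+2R|\mathcal E|$ rows, $k+2T|\mathcal F|$ columns, and entries bounded by $S^{O(1)}$. If the first coordinate $\ell_1$ is positive for every variable and negative for every test, the same inequality holds for $\mathrm{OPT}_\infty(\mathbf A)$.*

In the construction, a heavy row and a heavy column anchor each cluster. A link becomes a group of light vertices, and (4) confines these vertices to the two ends of the link. The proof is in Appendix A.

Rank three corresponds to $d=1$, where a single scalar map must expose all the variables. We describe a family of links for which this is possible. A *chord* is a pair of points of $[k]$. Two chords *cross* if they can be written as $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$.

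**Lemma 3.** *Let $\mathcal G^+$ and $\mathcal G^-$ be sets of chords, each without crossings, such that no point is an end of chords from both sets. Then one map $s:[k]\to\mathbb Z$ exposes $(i,j,+1)$ for all $\{i,j\}\in\mathcal G^+$ and $(i,j,-1)$ for all $\{i,j\}\in\mathcal G^-$. The map and the polynomials are computable in time $k^{O(1)}$, with values and coefficients bounded by $k^{O(1)}$.*

A chord of $\mathcal G^+$ is allowed to cross a chord of $\mathcal G^-$.

*Proof.* For a chord $f=\{i',j'\}$, let $\omega_f(t)=(t-i')(t-j')$. Put $w_\pm(t)=\sum_{f\in\mathcal G^\pm}|\omega_f(t)|$, and let $H$ be the largest value of $w_+$ or $w_-$ on $[k]$. Define $s=H-w_+$ on the ends of $\mathcal G^+$, $s=w_--H$ on the ends of $\mathcal G^-$, and $s=0$ elsewhere. Then $\pm s\le H-w_\pm$ everywhere, with equality on the ends of $\mathcal G^\pm$.

Fix $e=\{i,j\}\in\mathcal G^\pm$. Any other chord $f$ of the same set does not cross $e$, so $\omega_f(i)\omega_f(j)\ge0$. Choose $\varepsilon_f\in\{\pm1\}$ with $\varepsilon_f\omega_f=|\omega_f|$ at both $i$ and $j$, and let $\pi=-H+\sum_{f\ne e}\varepsilon_f\omega_f$. Then
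$$\pm s+\pi\le-|\omega_e|-\sum_{f\ne e}\bigl(|\omega_f|-\varepsilon_f\omega_f\bigr)\le-|\omega_e|,$$
with equality throughout at $i$ and $j$. This gives (4). ∎

## 4 Lower Bounds for $k$-BCC

A *bipartite CSP* has left and right variables over the alphabet $\{0,\dots,D-1\}$, where $D\ge2$. Each of its $c\ge1$ constraints is an arbitrary relation between a left and a right variable. We assume that every variable occurs in a constraint and that no pair is constrained twice.

**Theorem 1.** *(Reduction.) Let a bipartite CSP and integers $r,k\ge2$ be given, such that either*

*(a) $r=3$ and $4c\,(1+\lceil\log_2 2c\rceil)\le k$, or*

*(b) $r\ge4$ and each side has at most $rk/42$ variables.*

*In time $(rkD)^{O(1)}$ one can compute an integer matrix $\mathbf A$ of rank at most $r$, with entries bounded by $(rkD)^{O(1)}$, and a threshold that $\mathrm{OPT}_k(\mathbf A)$ reaches if and only if the CSP is satisfiable. In case (a), $\mathbf A$ has $O(kD^6)$ rows and columns.*

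**Theorem 2.** *($k$-BCC.) Fix $\gamma\in(0,1)$.*

*(i) Under SH, $\mathrm{OPT}_k(\mathbf A)$ cannot be computed in time $2^{O(n^{1-\gamma})}$ for $n\times n$ integer matrices of rank at most three with entries bounded by $n^{O(1)}$, when $k$ is part of the input.*

*(ii) Let $(r_t,k_t)_{t\ge3}$ be any sequence computable in time $t^{O(1)}$, with $r_t\ge3$, $k_t\ge2$ and $t\le r_tk_t\le t^{O(1)}$. Under SH, $(r,k,\delta)$-BCC cannot be solved in time*
$$2^{(rk)^{O(1)}}\,(mn/\delta)^{O((rk)^{1-\gamma})},$$
*even when $(r,k)$ is restricted to this sequence.*

*(iii) Unless FPT = W[1], $(3,k,\delta)$-BCC cannot be solved in time $f(k)\,(mn/\delta)^{O(1)}$ for any computable $f$.*

Part (ii) covers, for example, the sequences $(3,t)$, $(t,2)$ and $(t,t)$. The last one rules out the exponent $O(r+k)$. Our reductions are deterministic, so the bounds extend to randomized algorithms under the randomized forms of the hypotheses.

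The rest of the section proves the two theorems. For Theorem 1, we build a load program with $d=r-2$ and $S=(rkD)^{O(1)}$ whose maximum is $0$ if the CSP is satisfiable and at most $-1$ otherwise. Lemma 2 then gives the matrix, with threshold $\Lambda(\theta-\frac12)$.

### 4.1 Encoding a constraint

Let $R=D^2$. Encode the symbol $a$ by the integer $a$ on the left, and by $Da$ on the right. For each CSP variable $x$, let $\mu(x)$ be $0$ if its value encodes a symbol and $1$ otherwise. For each constraint, let $\nu(z)$ be $0$ if $z=a+Db$ for an allowed pair $(a,b)$, and $1$ otherwise.

Since $a+Db$ determines $(a,b)$, the CSP is satisfiable exactly when all terms $\mu(x)$ and $\nu(x+y)$ can vanish together. We use the identity

$$-\nu(x+y)=\bigl[(x+y)^2-\nu(x+y)\bigr]+(x-y)^2-2x^2-2y^2.\tag{5}$$

A $\{0,1\}$-valued function has second differences in $[-2,2]$. Hence $z^2-\nu(z)$ is convex on the integers, and $-\lambda x^2-\mu(x)$ is concave for $\lambda\ge1$. Thus (5) fits into a load program, provided that tests can read $x+y$ and $x-y$.

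### 4.2 Rank three

Here $d=1$, and we write $z_t$ for the load at $t\in[k]$. We carry the value of $x$ to $y$ along *wires*, which are paths whose chords alternate between tests and variables.

**Layout.** Let $h=\lceil\log_2 2c\rceil$. From left to right, $[k]$ contains:

- two consecutive points $x^+,x^-$ for each left CSP variable $x$;
- intervals $I_1,\dots,I_{2h}$ of $2c$ points each;
- two consecutive points $y^+,y^-$ for each right CSP variable $y$.

This takes at most $4c(1+h)\le k$ points, and any others are unused. A CSP variable $x$ on either side is the link $(x^+,x^-,+1)$, so $z_{x^\pm}=\pm x$.

Each constraint $(x,y)$ has a *sum wire* from $x^+$ to $y^-$ and a *difference wire* from $x^+$ to $y^+$. Number the wires $0,\dots,2c-1$ so that their final points are nonincreasing. Let $\tau_0$ list the wires by nondecreasing starting point. For $i=1,\dots,h$, obtain $\tau_i$ by stably sorting $\tau_{i-1}$ on the $i$th least significant bit of the wire number. This is radix sort, so $\tau_h$ lists the wires by increasing number.

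Each wire gets one point in each interval. The wires appear in $I_{2i-1}$ in the reverse of the order $\tau_{i-1}$, and in $I_{2i}$ in the order $\tau_i$. A wire is the path
$$\text{start}\ \overset{\text{test}}{\longrightarrow}\ I_1\ \overset{\text{variable}}{\longrightarrow}\ I_2\ \overset{\text{test}}{\longrightarrow}\ I_3\ \cdots\ \overset{\text{variable}}{\longrightarrow}\ I_{2h}\ \overset{\text{test}}{\longrightarrow}\ \text{final point}.$$

**Exposure.** Give every test $\ell=+1$. The tests at one step of the paths are nested, because their left ends and right ends come in opposite orders. Tests at different steps occupy disjoint ranges of $[k]$. So no two tests cross, and Lemma 3 with $\mathcal G^-=\emptyset$ provides $s'$.

Give the variable between $I_{2i-1}$ and $I_{2i}$ the sign $\ell=+1$ if the $i$th bit of its wire is $0$, and $\ell=-1$ otherwise. Wires with the same $i$th bit have the same relative order in $\tau_{i-1}$ and $\tau_i$, so their chords are nested. Variables at different steps occupy disjoint ranges, and the chords $\{x^+,x^-\}$ cross nothing. Every used point is an end of exactly one variable. Lemma 3 therefore provides $s$.

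The two ends of a variable carry opposite loads. In particular, a term $-\lambda z_t^2$ can be included in the potential of the variable ending at $t$.

**Objective.** Let $\Gamma=4R^2+1$. For each test $(i,j,+1)$ other than the last one on its wire, include
$$\Gamma(z_i-z_j)^2-2\Gamma z_i^2-2\Gamma z_j^2=-\Gamma(z_i+z_j)^2.\tag{6}$$
If these terms vanish along a wire starting at $x^+$, then its load is $-x$ in every odd interval and $x$ in every even interval.

For a constraint $(x,y)$, let $z$ and $z'$ be the loads of its sum wire and its difference wire in $I_{2h}$. Their last tests read $z+y$ and $z'-y$. Include
$$\bigl[(z+y)^2-\nu(z+y)\bigr]+(z'-y)^2-z^2-z'^2-2y^2=2y(z-z')-\nu(z+y).\tag{7}$$
Finally, include $-\mu$ for every CSP variable. By Sec. 4.1, all test functions are convex and all potentials are concave.

Consider the terms (6) and (7) belonging to one constraint. If some term (6) is nonzero, their total is at most $-\Gamma+4R^2=-1$. Otherwise $z=z'=x$, and the total is $-\nu(x+y)$. For any values of the CSP variables, the wire variables can be set so that all terms (6) vanish. Thus $\max\Phi=0$ if the CSP is satisfiable, and $\max\Phi\le-1$ otherwise.

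There are at most $k$ variables and at most $k$ tests. With $R'=2R$, the increments of the test functions are $O(\Gamma R)=O(D^6)$. This proves Theorem 1(a).

### 4.3 Rank at least four

Now $d=r-2\ge2$, and wires are unnecessary. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Every link with consecutive ends $i,i+1$ is exposed by the zero map, using $\pi(t)=-(t-i)(t-i-1)$.

Suppose first that $k\ge4$. Let $a=\lfloor k/4\rfloor\ge k/7$ and $b=\max\{1,\lfloor(r-3)/2\rfloor\}\ge r/6$. Index the CSP variables on each side by distinct elements of $[a]\times[b]$.

- The left variable $(i,\alpha)$ is the link $(2i-1,\ 2i,\ \mathbf e_\alpha)$.
- The right variable $(j,\beta)$ is the link $(2a+2j-1,\ 2a+2j,\ \mathbf e_{\beta'})$, where $\beta'=b+\beta$ if $r\ge5$, and $\beta'=1$ if $r=4$.

These links are exposed by $s=0$, and none uses coordinate $d$.

Take a constraint between $x=(i,\alpha)$ and $y=(j,\beta)$. Let $\ell^0$ be the indicator vector of the set $\{\alpha,\beta'\}$, and let $\lambda\in\{1,2\}$ be the size of this set. With $i'=2i-1$, introduce the two tests
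$$\bigl(i',\ j',\ \ell^0+2\lambda(i'+j')\mathbf e_d\bigr),\qquad j'\in\{2a+2j-1,\ 2a+2j\}.$$
They read $x-y$ and $x+y$, respectively.

All tests are exposed by $s'(t)=(-t^4,\dots,-t^4,t^3)$. Indeed, $\langle\ell,s'(t)\rangle=\lambda(-t^4+2(i'+j')t^3)$, which differs from $-\lambda(t-i')^2(t-j')^2$ by an integer quadratic. Summing (5) over the constraints and subtracting the terms $\mu$ gives the required program.

If $k\in\{2,3\}$, there are at most $r/7\le d$ CSP variables in total. Give each variable $x$ its own coordinate and the link $(1,2,\mathbf e_x)$. The tests $(1,2,\mathbf e_x\pm\mathbf e_y)$ read $2(x\pm y)$, and $s=s'=0$ exposes all links. Use twice the previous objective, and interpolate the test functions linearly at odd arguments. They remain convex and integer-valued. This proves Theorem 1(b). ∎

### 4.4 Proof of Theorem 2

(i) A formula of size $N$ is a bipartite CSP between its variables and its clauses, with $D=8$ and $c\le3N$. Theorem 1(a) applies with $k=O(N\log N)$. After padding with zero rows or columns, it gives a square matrix of order $n=O(N\log N)$. An algorithm with time $2^{O(n^{1-\gamma})}$ would contradict SH.

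(ii) We use a standard compression of 3SAT; compare [13, 7]. A proof of the form we need is in Appendix B.

**Lemma 4.** *For $2\le w\le N$, a 3CNF formula of size $N$ can be converted in time $2^{O(N/w)}N^{O(1)}$ into an equisatisfiable bipartite CSP with $O(w\log^2w)$ constraints and $D=2^{O(N/w)}$.*

Write $p=r_tk_t$, and suppose that an algorithm runs in time $2^{p^a}(mn/\delta)^{O(p^{1-\gamma})}$ for a constant $a\ge1$. Take $t=\lceil N^\eta\rceil$, with $\eta>0$ small enough that $p^a\le\sqrt N$ for large $N$.

Apply Lemma 4 with $w$ a sufficiently small constant multiple of $p/\log^3p$. Each side of the CSP has at most $c$ variables, so Theorem 1 applies whether $r_t=3$ or $r_t\ge4$. Then apply Lemma 1. The resulting instance has $\log(mn/\delta)=O(N\log^3p/p)$. The logarithm of the total time needed to decide the formula is
$$O\bigl(\sqrt N+N\log^3p/p^\gamma\bigr)=O\bigl(N^{1-\eta\gamma/2}\bigr),$$
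contradicting SH.

(iii) A clique of size $\kappa$ is described by a bipartite CSP with $\kappa^2$ constraints: $x_i=y_i$ for all $i$, and $x_i$ is adjacent to $y_j$ for $i\ne j$. Theorem 1(a) and Lemma 1 give a polynomial-time reduction with $k=O(\kappa^2\log\kappa)$. ∎

## 5 Unconstrained BCC at Rank Three

The construction of Sec. 4.2 relies on the bound $k$, because some of its light vertices would prefer to be singletons. The sign condition in Lemma 2 removes this preference. It leaves room for one noncrossing family of variables and one of tests, which is enough for NP-hardness.

**Theorem 3.** *(BCC.) Computing $\mathrm{OPT}_\infty(\mathbf A)$ is NP-hard for integer matrices of rank at most three with polynomially bounded entries. Unless P = NP, $(3,\infty,\delta)$-BCC cannot be solved in time $(mn/\delta)^{O(1)}$.*

*Proof.* Maximum Independent Set is NP-hard on planar graphs [11]. In polynomial time, a planar graph can be drawn without crossings so that its vertices lie on a line and each edge crosses that line at most once [8].

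At each such crossing, subdivide the edge with two consecutive new vertices on the line. Each double subdivision raises the independence number by exactly one. We may therefore assume that the graph has vertex set $[N]$ and that its edges are given as two noncrossing sets of chords.

Let $k=2N$, $d=R=1$, $R'=2$, and $\bar i=2N+1-i$. Vertex $i$ becomes the variable $(i,\bar i,+1)$, with value $x_i$. An edge $\{i,j\}$ of the first set becomes the test $(i,j,-1)$, and an edge of the second set becomes $(\bar i,\bar j,-1)$. No two variables cross and no two tests cross, so Lemma 3 provides $s$ and $s'$.

Each test reads $\pm(x_i-x_j)$. Give it the function $z^2$. Give vertex $i$ the potential $\varphi(x_i)-\deg(i)x_i^2$, where $\varphi(-1)=-2N$, $\varphi(0)=0$ and $\varphi(1)=1$. These potentials are concave, and
$$\Phi(x)=\sum_i\varphi(x_i)-2\sum_{\text{edges }\{i,j\}}x_ix_j .$$

Changing a value $-1$ to $0$ increases $\Phi$, since it gains $2N$ and loses at most $2(N-1)$. On $\{0,1\}^N$, if both ends of an edge have value $1$, then changing one of them to $0$ increases $\Phi$. Hence $\max\Phi$ is the independence number.

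The sign condition of Lemma 2 holds, which proves the first claim. The second follows from Lemma 1. ∎

## 6 An Exact Algorithm for Rank Two

**Theorem 4.** *(Rank two.) For a rational $m\times n$ matrix of rank at most two and $2\le k\le m+n$, an optimal clustering with at most $k$ clusters can be found in polynomial time, using $O(k(mn)^5)$ arithmetic operations. Consequently, $(2,k,\delta)$-BCC can be solved in time $\mathrm{poly}(m,n,\log(1/\delta))$ for all $2\le k\le\infty$.*

Zero rows and columns can be placed arbitrarily, so we discard them. Write $A_{uv}=\langle\mathbf a_u,\mathbf b_v\rangle$ with nonzero rational vectors in the plane. Order $U$ cyclically by the direction of $\mathbf a_u$, breaking ties arbitrarily, and do the same for $V$. Call a cluster *two-sided* if it meets both $U$ and $V$.

**Lemma 5.** *Some optimal clustering has the following properties. Every cluster meets $U$ and $V$ in arcs, possibly empty. After one suitable cluster is removed, the remaining two-sided clusters occur in the same cyclic order on $U$ and on $V$.*

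The proof is at the end of the section. The lemma leads to Algorithm 1.

> **Algorithm 1: $k$-BCC at rank two**
>
> 1. Try every pair consisting of an arc of $U$ and an arc of $V$. Make it one cluster and remove it.
> 2. Try every way of cutting the two remaining cyclic orders into linear orders.
> 3. Set $F(0,0,0)=0$, and $F(i,j,0)=-\infty$ for all other $i,j$. For $l=1,\dots,k-1$, compute
> $$F(i,j,l)=\max_{i'\le i,\ j'\le j}\Bigl[F(i',j',l-1)+\sum_{i'<u\le i}\ \sum_{j'<v\le j}A_{uv}\Bigr].$$
> 4. Combine the removed cluster with the best partition of all remaining vertices. Return the best clustering over all trials.

*Proof of Theorem 4.* Consider the trial that removes the cluster of Lemma 5 and cuts just before the two arcs of a remaining two-sided cluster. If there is no such cluster, cut at any cluster boundaries.

The two-sided clusters now have the same linear order on both sides. Each other cluster is an interval on one side paired with an empty interval on the other, and can be inserted into this order. Step 3 therefore finds the optimum. There are $O((mn)^3)$ trials, each costing $O(k(mn)^2)$ with prefix sums.

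Given (2) with $r=2$, a sufficiently precise truncated SVD yields a rational matrix $\mathbf A$ of rank at most two with $\|\mathbf B-\mathbf A\|_2\le\frac\delta4\sqrt{mn}$. By (3), an optimal clustering for $\mathbf A$ loses at most $\delta mn/2$ agreements on $\mathbf B$. This is at most a $\delta$ fraction of the optimum. All $k\ge m+n$ are equivalent to $k=m+n$. ∎

### 6.1 Proof of Lemma 5

There are finitely many clusterings, and their values are continuous in the vectors. It therefore suffices to treat arbitrarily small perturbations that have the same cyclic orders. We may thus assume that all coordinates are algebraically independent.

Take an optimal clustering. Merge all clusters contained in $U$, and likewise those contained in $V$; the value does not change. If only one cluster remains, we are done.

Let $\mathbf p_j$ and $\mathbf q_j$ be the sums of the row vectors and of the column vectors in cluster $C_j$. The value of $C_j$ is $\langle\mathbf p_j,\mathbf q_j\rangle$. Moving $u\in C_j$ to $C_i$ changes the total by $\langle\mathbf a_u,\mathbf q_i-\mathbf q_j\rangle$. This is nonzero by genericity, so it is negative by optimality. Thus $U\cap C_j$ consists of the rows whose vectors lie in
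$$\{\mathbf a:\ \langle\mathbf a,\mathbf q_j\rangle>\langle\mathbf a,\mathbf q_i\rangle\ \text{ for all } i\ne j\}.\tag{8}$$
These are disjoint open convex cones. Hence $U\cap C_j$ is an arc, and $\mathbf p_j$ lies in the cone (8) when the arc is nonempty. The same argument applies to $V$.

At most one cluster has negative value. Otherwise, two negative clusters could be replaced by the row part and the column part of their union, of total value zero. Remove the negative cluster, or any cluster if none is negative. By genericity, all remaining two-sided clusters have positive value.

A cyclic order is determined by its triples. Take three remaining two-sided clusters, numbered so that their arcs in $V$ are counterclockwise. Then the rays through $\mathbf q_1,\mathbf q_2,\mathbf q_3$ are counterclockwise. We claim that the triangle $\mathbf q_1\mathbf q_2\mathbf q_3$ is counterclockwise too. With $D_{ij}=\det(\mathbf q_i,\mathbf q_j)$, this means $D_{12}+D_{23}+D_{31}>0$.

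At least two of the three angles between consecutive rays are smaller than $\pi$. After a cyclic renumbering, $D_{23},D_{31}>0$. Take the inner product of $\mathbf p_3$ with the identity $D_{23}\mathbf q_1+D_{31}\mathbf q_2+D_{12}\mathbf q_3=0$. By (8),
$$0<(D_{23}+D_{31}+D_{12})\,\langle\mathbf p_3,\mathbf q_3\rangle .$$
Since $\langle\mathbf p_3,\mathbf q_3\rangle>0$, the claim follows.

Again by (8), each $\mathbf p_j$ lies in the interior of the normal cone of this triangle at $\mathbf q_j$. The normal cones of a triangle have the same cyclic order as its vertices. So the rays through $\mathbf p_1,\mathbf p_2,\mathbf p_3$ are counterclockwise, and so are the three arcs in $U$. ∎

## 7 Conclusions

The low-rank problem underlying the scheme of [2] is solvable in polynomial time at rank two and is strongly NP-hard at rank three. Under SH, when the accuracy is part of the input, the exponent $rk$ of that scheme admits no polynomial saving from rank three onward.

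For unconstrained BCC at rank three we proved NP-hardness only. Whether it has a $2^{O(n^{1-\gamma})}$-time algorithm for some $\gamma>0$ remains open.

## Appendix A: Proof of Lemma 2

**Step 1: a bilinear objective.** For $y\in\{-T,\dots,T\}$, define
$$\chi_f(y)=\min_z\,\bigl(\psi_f(z)-yz\bigr).$$
This function is concave and integer-valued. We have $yz+\chi_f(y)\le\psi_f(z)$. By convexity, equality holds when $y$ is an increment of $\psi_f$ adjacent to $z$. Hence, with $\mathbf Z'(y)=\sum_fy_f\mathbf L_f$,

$$\max_x\Phi(x)=\max_{x,y}\Bigl[\sum_e\varphi_e(x_e)+\sum_f\chi_f(y_f)+\langle\mathbf Z(x),\mathbf Z'(y)\rangle\Bigr].\tag{9}$$

**Step 2: tokens.** Create $2R$ *row tokens* for each variable and $2T$ *column tokens* for each test. A *placement* puts each token at one of the two ends of its link. It determines $x_e$ and $y_f$ by the rule that $R+x_e$, respectively $T+y_f$, tokens are at the first end.

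Let row $t$ of the matrix $\mathbf P$ be the sum of the vectors $\ell$ of the row tokens placed at $t$. Define $\mathbf Q$ in the same way for column tokens. Then $\mathbf P=\mathbf P_0+\mathbf Z(x)$ and $\mathbf Q=\mathbf Q_0+\mathbf Z'(y)$, where $\mathbf P_0$ and $\mathbf Q_0$ correspond to even splits. The functions
$$\tilde\varphi_e(x)=\varphi_e(x)-x\langle\mathbf L_e,\mathbf Q_0\rangle,\qquad\tilde\chi_f(y)=\chi_f(y)-y\langle\mathbf P_0,\mathbf L_f\rangle$$
are concave.

Assign the $2R$ increments of $\tilde\varphi_e$ to the tokens of $e$ as *bonuses*, and do the same with $\tilde\chi_f$. A token earns its bonus when it is at the first end of its link. The *score* of a placement is $\langle\mathbf P,\mathbf Q\rangle$ plus the bonuses earned.

Increments of a concave function are nonincreasing. For given $x_e$, the largest total bonus of the tokens of $e$ is therefore $\tilde\varphi_e(x_e)-\tilde\varphi_e(-R)$, and similarly for tests. When $\langle\mathbf P,\mathbf Q\rangle$ is expanded, its linear terms cancel the corrections in $\tilde\varphi_e$ and $\tilde\chi_f$. By (9), the maximum score is $\theta_0+\max\Phi$, where
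$$\theta_0=\langle\mathbf P_0,\mathbf Q_0\rangle-\sum_e\tilde\varphi_e(-R)-\sum_f\tilde\chi_f(-T).$$

**Step 3: vectors in $\mathbb R^2\times\mathbb R^d$.** Let $M=S^C$ for a sufficiently large absolute integer constant $C$. The notation $O^*(\cdot)$ hides factors polynomial in $S$ that do not depend on $C$. The number of tokens and all bonuses are $O^*(1)$.

Put $K=k^4+1$, $\mathbf g_t=(2Kt,\ K-t^2)$ and $\mathbf g'_t=(t,\ K-t^2)$. Then
$$G_{ij}:=\langle\mathbf g_i,\mathbf g'_j\rangle-K^2=i^2j^2-K(i-j)^2 .$$
Thus $G_{ii}\ge1$, and $G_{ij}\le-1$ for $i\ne j$. For each $t\in[k]$, create a *row anchor* and a *column anchor*, with respective vectors
$$\bigl(M^2\mathbf g_t;\ -M^2K\mathbf e_1+Ms'(t)\bigr),\qquad\bigl(M^2\mathbf g'_t;\ M^2K\mathbf e_1+Ms(t)\bigr).$$

For a token with link $(i,j,\ell)$, exposing polynomial $\pi$ and bonus $\alpha$, write
$$M\pi(t)+\alpha\,\frac{t-j}{i-j}=c_0+c_1t+c_2t^2 .$$
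These coefficients are $O^*(M)$. A row token gets the vector $(M^{-2}(c_1,-c_2);\ \ell)$. A column token gets the vector $(M^{-2}(c_1/(2K),-c_2);\ \ell)$.

Let $\mathbf A'$ be the matrix of inner products between row vectors and column vectors. Its entries are as follows.

- Row anchor $i$ and column anchor $j$ give $M^4G_{ij}+O^*(M^3)$.
- A row token and column anchor $t$ give
$$\beta+M\bigl(\langle\ell,s(t)\rangle+\pi(t)\bigr)+\alpha\,\frac{t-j}{i-j},\tag{10}$$
where $\beta=M^2K\ell_1-c_0-Kc_2$ does not depend on $t$.
- A column token and row anchor $t$ give (10) with $s'$ in place of $s$, and with $\beta=-M^2K\ell_1-c_0-Kc_2$.
- Two tokens whose links have vectors $\ell,\ell'$ give $\langle\ell,\ell'\rangle+O^*(M^{-2})$.

**Step 4: optimal clusterings are placements.** The total of the terms $M^4G_{ij}$ is largest when row anchor $i$ shares a cluster with column anchor $j$ exactly for $i=j$. Any other arrangement lowers this total by at least $M^4$. All other contributions together are $O^*(M^3)$ in absolute value. So in every optimal clustering of $\mathbf A'$, with or without the bound $k$, the anchor pairs occupy $k$ distinct clusters. Number these clusters by $[k]$.

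Under the bound $k$, there are no other clusters. Without the bound, assume the sign condition of the lemma. Then every token has $\beta\ge M^2-O^*(M)$. A token in a cluster without anchors would gain $\beta-O^*(1)>0$ by moving to an end of its link. In both cases, every token lies in an anchor cluster.

By (4), the entry (10) equals $\beta+\alpha$ at $t=i$, equals $\beta$ at $t=j$, and is at most $\beta-M+O^*(1)$ elsewhere. Moving one token changes its interaction with the other tokens by $O^*(1)$. Hence every token of an optimal clustering is at an end of its link.

Let $\theta_1$ be the sum of the $k$ diagonal anchor entries and the constants $\beta$ of all tokens. Every placement gives a clustering with $k$ clusters, of value $\theta_1+\text{score}+O^*(M^{-2})$. By Step 2, the optimum for $\mathbf A'$ is
$$\theta_0+\theta_1+\max\Phi+O^*(M^{-2}).$$

**Step 5: integer entries.** Multiply every vector by $M^3$ and round its coordinates to the nearest integers. Let $\mathbf A$ be the resulting matrix of inner products. It has rank at most $d+2$ and entries bounded by $S^{O(1)}$.

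The original coordinates are $O^*(M^2)$, so $M^{-6}\mathbf A$ and $\mathbf A'$ differ by $O^*(M^{-1})$ in each entry. The values of any clustering under these two matrices therefore also differ by $O^*(M^{-1})$. For large $C$, the lemma holds with $\Lambda=M^6$ and $\theta=\theta_0+\theta_1$. ∎

## Appendix B: Proof of Lemma 4

Split the clauses into $w$ groups of at most $\lceil N/w\rceil$ clauses. For each group, list the indices of its Boolean variables in sorted order, padding with arbitrary variable indices to length $b=3\lceil N/w\rceil$.

Take a sorting network on $w$ inputs with $O(w\log^2w)$ comparators [4]. Run it on the lists, with each comparator merging its two lists and returning the lower and upper $b$ entries. The concatenation of the output lists is then sorted [5, 12].

Form a graph whose nodes are the input lists, the comparators and the output lists. Its edges are the connections of the network, together with an edge between each two consecutive output lists. The *bag* of a node is the set of at most $2b$ Boolean variables whose indices pass through it.

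The nodes whose bags contain a given variable form a connected subgraph. Indeed, every occurrence of its index travels to an output list, and the output lists containing that index are consecutive.

Create a left CSP variable for each node, ranging over assignments to its bag. Create a right CSP variable for each edge, ranging over assignments to the intersection of its two bags. Constrain each incident node and edge to agree. At an input node, these constraints also require the clauses of its group to hold. Use a common alphabet of size $2^{2b}$, and let the constraints reject unused symbols.

By connectivity, a solution gives each Boolean variable a single value, so it satisfies the formula. Conversely, a satisfying assignment restricts to a solution. There are $O(w\log^2w)$ constraints, and their tables can be written in time $2^{O(b)}N^{O(1)}$. ∎
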